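\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Recovery of doubly-intractable posteriors of ergodic Gibbs fields at almost every parameter, without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the posterior distribution of the parameter of a finite-range Gibbs exponential family on $\Zd$. The data are one realization of an ergodic Gibbs field in a growing cube, and the likelihood is conditioned on the observed boundary layer. We assume identifiability, a continuous positive prior density and existence of the pressure, which is automatic for bounded interactions. We assume neither uniqueness of the Gibbs measure nor any spatial or temporal mixing. Wherever the specific heat is finite, hence at almost every parameter, we prove local asymptotic normality, asymptotic normality of the maximum likelihood estimator and a Bernstein--von Mises theorem. At the same parameters the intractable normalizing function can be replaced by a product over blocks that grow arbitrarily slowly. For bounded interactions it can also be replaced by an importance sampling estimate from any diverging number of Gibbs sampler sweeps, started at the data and run at a pilot estimate. In both cases the total variation error of the posterior tends to zero in probability. No rate is claimed.
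\end{abstract}

{\bf Classification. Primary: 62M40; Secondary: 62F15, 65C05, 82B20.}

\section{Introduction}
Let $\Theta\subseteq\R^q$ be open and convex, and let $\mu$ be a prior probability measure on $\Theta$ with a continuous, strictly positive Lebesgue density $m$. For an exponential family with observed statistic $T\in\R^q$ and normalizing function $Z$, the posterior is
\begin{equation}\label{eq:post}
\pi_Z(\dd\theta):=\frac1{C_Z}\,\frac{\exp(\theta\cdot T)}{Z(\theta)}\,\mu(\dd\theta).
\end{equation}
It is called doubly-intractable if neither $C_Z$ nor $Z$ can be evaluated. Habeck, Rudolf and Sprungk \cite{HRS} bounded the total variation and Wasserstein distances between $\pi_Z$ and the measure $\pi_{\wt Z}$ obtained from an approximation $\wt Z$. To construct $\wt Z$ for a Gibbs distribution they assume that one can sample from it at every parameter, and the constant in their error bound grows exponentially with the number of sites. Outside of high temperatures and special models, no efficient sampler is known. We ask whether one is needed.

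\begin{example}[Ising model with observed couplings]\label{ex:EA}
Let $x_i\in\{-1,1\}$ for $i\in\Zd$, and let $\eta_{ij}$ be bounded iid couplings on the edges, not almost surely zero. We observe the spins in a cube and on its boundary, together with the couplings. Given the boundary spins, the likelihood of the inverse temperature $\theta$ is $\exp(\theta T)/Z(\theta)$, where $T=\sum\eta_{ij}x_ix_j$ runs over the edges meeting the cube. Constant couplings give the Ising model. Symmetric couplings give the Edwards--Anderson spin glass, for which decay of correlations, the number of Gibbs measures and efficient sampling are all unresolved at low temperature in dimension three.
\end{example}

We consider general finite-range models of this type. The data come from a shift-ergodic Gibbs measure with parameter $\theta_0$, observed in a cube of volume about $n$, and the likelihood is conditioned on the boundary layer. We require that the parameter is identifiable and that the pressure $p=\lim n^{-1}\E\log Z$ exists, see Assumption~\ref{ass}. Call $\theta_0$ \emph{regular} if
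\begin{equation}\label{eq:reg}
\limsup_{u\to0}\frac{p(\theta_0+u)+p(\theta_0-u)-2p(\theta_0)}{|u|^2}<\infty .
\end{equation}
In physical terms, the specific heat is finite. Since $p$ is convex, Alexandrov's theorem \cite[Section~6.4]{EG} shows that \emph{Lebesgue-almost every parameter is regular}. For every regular $\theta_0$ and every ergodic Gibbs measure for $\theta_0$ we prove the following as $n\to\infty$.
\begin{enumerate}[(a)]
\item The likelihood is locally asymptotically normal, the maximum likelihood estimator is asymptotically normal, and $\pi_Z$ satisfies the Bernstein--von Mises theorem (Theorem~\ref{thm:bvm}).
\item Freeze the spins on a grid of thin corridors at their observed values, and let $\wt Z$ be the normalizing function of the remaining blocks. If the block side diverges, however slowly, and is negligible compared with the side of the cube, then
\begin{equation}\label{eq:goal}
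\Vert\pi_Z-\pi_{\wt Z}\Vert_{\rm tv}+\sqrt n\,W(\pi_Z,\pi_{\wt Z})\longrightarrow0\quad\text{in probability},
\end{equation}
where $W$ is the $1$-Wasserstein distance (Theorem~\ref{thm:block}).
\item For bounded interactions, \eqref{eq:goal} also holds for the importance sampling estimate $\wt Z$ built from $N$ sweeps of the Gibbs sampler, started at the data and run at a rounded $\sqrt n$-consistent estimate. Any $N\to\infty$ suffices, whatever the mixing time is (Theorem~\ref{thm:mc}). A corresponding statement, with an iterated limit, holds for the double Metropolis--Hastings algorithm (Theorem~\ref{thm:dmh}).
\end{enumerate}
In Example~\ref{ex:EA} the posterior can therefore be recovered at almost every temperature, in every dimension, with a number of spin updates that exceeds $n$ by an arbitrarily slowly diverging factor. Statements (a) and (b) also cover the Strauss point process, with no smallness condition on its activity. An exceptional set of parameters cannot be avoided, see Remark~\ref{rem:sharp}.

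Let us relate this to earlier work. Maximum likelihood for Gibbs fields is consistent regardless of phase transitions \cite{Comets,DL}. Its asymptotic normality and local asymptotic normality were studied in \cite{Gidas,Janzura,Jensen,Mase84,Mase92}. To our knowledge they have been obtained only under additional hypotheses, such as Dobrushin's condition, low density, or control of correlations. Without such hypotheses there are limit theorems and rates for the pseudolikelihood estimator \cite{Chatterjee,CJ,JK}, but these do not describe the likelihood or $\pi_Z$. Pseudolikelihoods of higher order are compared with maximum likelihood in \cite{Janzura}, and posteriors based on pseudolikelihoods are calibrated in \cite{AM,SF}. On the algorithmic side, the exchange algorithm \cite{MGM} and the sample complexity bounds for partition functions in \cite{GLYYZ,HK} presuppose a sampler. The methods in (b) and (c) are not new. They are a block version of Besag's coding method \cite{Besag}, the Monte Carlo likelihood of Geyer and Thompson \cite{GT}, and Liang's algorithm \cite{Liang}; see \cite{HKP} for a survey. Our contribution is that they are asymptotically exact without mixing.

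The proofs rest on one observation. The conditional variance of $T$ per site, given the boundary of a cube, essentially increases with the cube, and the pressure bounds it from above. It therefore converges, so that large blocks already account for almost all of it. The ingredients have precedents. Superadditivity underlies the theory of specific relative entropy \cite[Chapter~15]{Georgii}. Convexity is used in spin glass theory to bound thermal fluctuations at most temperatures \cite{GG}. A comparison with block sums through second moments appears in Newman's central limit theorem for associated fields \cite{Newman}. Our estimate for the Gibbs sampler is in the spirit of weak Poincar\'e inequalities \cite{RW}.

Section~\ref{sec:stab} contains the setting and the proofs of (a) and (b). Monte Carlo recovery is treated in Section~\ref{sec:mc}.

\section{Stability results}\label{sec:stab}
After fixing the model we analyze the score function. From this we derive the Gaussian limit of $\pi_Z$ and its stability under freezing of corridors.

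\subsection{Gibbs fields}
Let $E$ and $F$ be standard Borel spaces and let $\lambda$ be a probability measure on $E$. A configuration $\omega=(x,\eta)\in\Omega:=E^{\Zd}\times F^{\Zd}$ consists of spins $x_i$ and covariates $\eta_i$. The covariates have a fixed stationary law. In a model without covariates $F$ is a single point. The shifts are $(\tau_i\omega)_j=\omega_{i+j}$.

Fix $r\in\mathbb N$ and a measurable $\varphi\colon\Omega\to\R^q$ that depends only on the sites in $\{0,\dots,r\}^d$. For finite $\Lambda\subset\Zd$ set
\[
T_\Lambda:=\sum_{i\colon (i+\{0,\dots,r\}^d)\cap\Lambda\neq\emptyset}\varphi\circ\tau_i,
\qquad
Z_\Lambda(\theta)(\omega):=\int_{E^\Lambda}e^{\theta\cdot T_\Lambda(\omega^y)}\,\lambda^{\otimes\Lambda}(\dd y),
\]
where $\omega^y$ is $\omega$ with its spins in $\Lambda$ replaced by $y$. We suppose that these integrals are finite for $\theta\in\Theta$. Let $\gamma_{\Lambda,\theta}(\cdot\mid\omega)$ be the law of $\omega^y$ when $y$ has the normalized integrand as its density. Let $\F_\Lambda$ be generated by all covariates and the spins \emph{outside} $\Lambda$. A \emph{Gibbs measure for $\theta$} is a probability measure on $\Omega$, with the given covariate law, whose conditional law given $\F_\Lambda$ is $\gamma_{\Lambda,\theta}$ for every finite $\Lambda$. It is \emph{ergodic} if it is invariant and ergodic under the shifts.

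For $L>r$ put $\Lambda_L:=\{r,\dots,L-1\}^d$ and $n:=L^d$. Then $T_{\Lambda_L}$ is the sum of the $n$ terms with $i\in\{0,\dots,L-1\}^d$. We observe a configuration $X$ on $\{0,\dots,L+r-1\}^d$ and define $\pi_Z$ by \eqref{eq:post}, with $T:=T_{\Lambda_L}$ and $Z:=Z_{\Lambda_L}$ evaluated at $X$. This likelihood is correctly specified for every Gibbs measure.

\begin{assumption}\label{ass}
(i) No ergodic measure is a Gibbs measure for two different parameters in $\Theta$.

(ii) There is a convex function $p\colon\Theta\to\R$ such that under every ergodic Gibbs measure, whatever its parameter, $\log Z_{\Lambda_L}(\theta)$ is integrable and $L^{-d}\,\E\log Z_{\Lambda_L}(\theta)\to p(\theta)$ for all $\theta\in\Theta$.
\end{assumption}

Part (i) is necessary for consistent estimation. For the Ising, Potts, Edwards--Anderson and Strauss models it can be read off from the one-site conditional laws. We verify part (ii) in two cases.

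\begin{example}[Bounded interactions]\label{ex:bdd}
Let $\varphi$ be bounded. Fix $e\in E$, and let $a_L$ be the expectation of $\log Z_{\Lambda_L}(\theta)$ when all boundary spins are set to $e$. It depends only on $\theta$ and the covariate law. Changing the boundary spins alters $O(L^{d-1})$ terms of $T_{\Lambda_L}$. With $k=\lfloor L/\ell\rfloor$, cutting the cube into cubes of side $\ell$ gives in the same way
\[
|a_L-k^da_\ell|\le C\,(k^d\ell^{d-1}+L^d-k^d\ell^d).
\]
Hence $a_L/L^d$ converges to a limit $p(\theta)$, and $|a_L-L^dp(\theta)|\le CL^{d-1}$ with $C$ locally bounded in $\theta$. This proves (ii).
\end{example}

\begin{example}[Strauss process]
Let $E$ consist of the finite subsets of $[0,1)^d$, let $\lambda$ be the unit Poisson law, and read $x_i$ as the points in the cell $i+[0,1)^d$. Fix an interaction radius at most one. Assign each pair of points within this radius, lying in cells $i$ and $j$, to the coordinatewise minimum of $i$ and $j$. Let $\varphi_1$ be the number of points in cell $0$, let $-\varphi_2$ be the number of pairs assigned to $0$, and take $r=1$ and $\Theta=\R\times(0,\infty)$.

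Write $Z^\emptyset_L$ for the normalizing function with empty boundary, and $t_L$ for the value of $T_{\Lambda_L}$ after deleting the points in $\Lambda_L$. Then
\[
e^{-CL^{d-1}}Z^\emptyset_{L-2}(\theta)\le e^{-\theta\cdot t_L}Z_{\Lambda_L}(\theta)\le Z_L^\emptyset(\theta).
\]
The upper bound drops the repulsion from the boundary, and the lower bound leaves the outer cells of $\Lambda_L$ empty. A Strauss process has bounded conditional intensity, so its cell counts have finite second moments and $\E|t_L|=O(L^{d-1})$. Since $L^{-d}\log Z^\emptyset_L(\theta)$ converges \cite[Chapter~3]{Ruelle}, (ii) follows.
\end{example}

\emph{For the rest of the paper Assumption~\ref{ass} holds, $\theta_0\in\Theta$ is regular in the sense of \eqref{eq:reg}, and the law $\PP$ of $X$ is an ergodic Gibbs measure for $\theta_0$.} Limits are taken as $L\to\infty$. A statement of convergence in probability includes the assertion that the objects in it are defined with probability tending to one.

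\subsection{Fluctuations of the score}
Conditional expectations given $\F_\Lambda$ are understood as integrals against $\gamma_{\Lambda,\theta_0}$. Define
\[
S_\Lambda:=T_\Lambda-\E[T_\Lambda\mid\F_\Lambda],\quad
V_\Lambda:=\E[S_\Lambda S_\Lambda^{\top}\mid\F_\Lambda],\quad
K_\Lambda(u):=\log\E[e^{u\cdot S_\Lambda}\mid\F_\Lambda].
\]
The first two are finite because $\Theta$ is open. For $\theta_0+u\in\Theta$ we have
\begin{equation}\label{eq:K}
0\le K_\Lambda(u)=\log Z_\Lambda(\theta_0+u)-\log Z_\Lambda(\theta_0)-u\cdot\E[T_\Lambda\mid\F_\Lambda].
\end{equation}
If $U\subseteq\Lambda$, then $R:=S_\Lambda-S_U$ is $\F_U$-measurable and $\E[R\mid\F_\Lambda]=0$. Conditioning first on $\F_U$, and using Jensen's inequality in the second line, we get
\begin{align}
V_\Lambda&=\E[V_U\mid\F_\Lambda]+\E[RR^\top\mid\F_\Lambda],\label{eq:monV}\\
K_\Lambda(u)&=\log\E[e^{K_U(u)+u\cdot R}\mid\F_\Lambda]\ge\E[K_U(u)\mid\F_\Lambda].\label{eq:monK}
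\end{align}

Let $r<\ell\le L$, and let $A\subseteq\{0,\dots,L-\ell\}^d$ consist of points that are congruent modulo $\ell$. The blocks $\Lambda_\ell+a$, $a\in A$, lie in $\Lambda_L$, and no term $\varphi\circ\tau_i$ involves two of them. If $U$ is their union, the blocks are therefore independent under $\gamma_{U,\theta}$, and
\begin{equation}\label{eq:add}
S_U=\sum_{a\in A}S_{\Lambda_\ell}\circ\tau_a,\qquad
V_U=\sum_{a\in A}V_{\Lambda_\ell}\circ\tau_a,\qquad
K_U(u)=\sum_{a\in A}K_{\Lambda_\ell}(u)\circ\tau_a .
\end{equation}
Unless stated otherwise, $U$ is the union for $A=\ell\{0,\dots,k-1\}^d$ with $k:=\lfloor L/\ell\rfloor$. We write
\[
\Delta_L:=n^{-1/2}S_{\Lambda_L},\qquad\wt\Delta_L:=n^{-1/2}S_U,\qquad J_\ell:=\ell^{-d}\,\E V_{\Lambda_\ell}.
\]

In general $\log Z$ differs from $np$ by a surface term, which is much larger than the changes of the log-likelihood on the scale $n^{-1/2}$. The point of the next estimate is that it has no surface term.

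\begin{lemma}\label{lem:K}
For all $\ell>r$ and all $u$ with $\theta_0\pm u\in\Theta$,
\begin{equation}\label{eq:Kbound}
\E\big[K_{\Lambda_\ell}(u)+K_{\Lambda_\ell}(-u)\big]\le\ell^d\big(p(\theta_0+u)+p(\theta_0-u)-2p(\theta_0)\big).
\end{equation}
Consequently, for every bounded sequence $(h_L)$ and every choice of block sides, $K_{\Lambda_L}(h_L/\sqrt n)$ and $K_U(h_L/\sqrt n)$ are $O_\PP(1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:add}, \eqref{eq:monK} and \eqref{eq:K}, $k^d$ times the left-hand side is at most
\[
\E\big[\log Z_{\Lambda_L}(\theta_0+u)+\log Z_{\Lambda_L}(\theta_0-u)-2\log Z_{\Lambda_L}(\theta_0)\big].
\]
Divide by $L^d$ and let $L\to\infty$ with $\ell$ and $u$ fixed. This gives \eqref{eq:Kbound}. By \eqref{eq:reg} and nonnegativity of $K$, there is $M<\infty$ such that $\E K_{\Lambda_\ell}(u)\le M\ell^d|u|^2$ for all $\ell$ and all $u$ in a fixed neighborhood of zero. For large $L$ both random variables in the last assertion thus have expectation at most $M|h_L|^2$.
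\end{proof}

\begin{lemma}\label{lem:J}
There is a positive definite matrix $J$ such that $J_\ell\preceq J$ for all $\ell$, $J_L\to J$, and $\E\Vert n^{-1}V_{\Lambda_L}-J\Vert\to0$. Moreover,
\begin{equation}\label{eq:pyth}
\E|\Delta_L-\wt\Delta_L|^2=\tr\big(J_L-(k\ell/L)^dJ_\ell\big).
\end{equation}
\end{lemma}
\begin{proof}
As $t\to0$ we have $t^{-2}(K_\Lambda(tu)+K_\Lambda(-tu))\to u^\top V_\Lambda u$. Fatou's lemma, \eqref{eq:Kbound} and \eqref{eq:reg} show that the $J_\ell$ are uniformly bounded. Taking expectations in \eqref{eq:monV} gives \eqref{eq:pyth} and $J_L\succeq(k\ell/L)^dJ_\ell$. Hence $\liminf_L u^\top J_Lu\ge u^\top J_\ell u$ for each $\ell$, so that $u^\top J_Lu\to\sup_\ell u^\top J_\ell u$. By polarization $J_L$ converges to a matrix $J$, and $J\succeq J_\ell$.

Suppose that $u^\top Ju=0$. Then $u^\top V_\Lambda u=0$ almost surely for all translates $\Lambda$ of all $\Lambda_\ell$, and by \eqref{eq:monV} for all finite $\Lambda$. Thus $\gamma_{\Lambda,\theta_0+tu}=\gamma_{\Lambda,\theta_0}$ almost surely for small $t$, and $\PP$ is a Gibbs measure for $\theta_0+tu$. Assumption~\ref{ass}(i) forces $u=0$.

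Finally fix $\ell$. Apply \eqref{eq:monV} and \eqref{eq:add} to each of the $\ell^d$ residue classes $A$ in $\{0,\dots,L-\ell\}^d$, and average. This yields
\[
n^{-1}V_{\Lambda_L}\succeq\E[B_L\mid\F_{\Lambda_L}],\qquad
B_L:=\frac1{n\ell^d}\sum_{a\in\{0,\dots,L-\ell\}^d}V_{\Lambda_\ell}\circ\tau_a .
\]
By the mean ergodic theorem $B_L\to J_\ell$ in $L^1(\PP)$, and the same holds for its conditional expectation. The norm of a positive semidefinite matrix is at most its trace. Therefore $\limsup_L\E\Vert n^{-1}V_{\Lambda_L}-J\Vert\le2\tr(J-J_\ell)$. Now let $\ell\to\infty$.
\end{proof}

For random probability measures $Q_L$ and a Gaussian measure $Q$ on $\R^q$, write $Q_L\Rightarrow Q$ if $\int f\,\dd Q_L\to\int f\,\dd Q$ in probability for every continuous $f$ satisfying $|f(w)|\le Ce^{C|w|}$ for some $C>0$. For this it suffices that
\begin{equation}\label{eq:crit}
\begin{gathered}
\text{the convergence holds for all bounded Lipschitz $f$, and}\\
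\textstyle\int e^{h\cdot w}\,Q_L(\dd w)=O_\PP(1)\ \text{ for every }h\in\R^q.
\end{gathered}
\end{equation}
Indeed, the second condition gives $\int e^{2C|w|}Q_L(\dd w)=O_\PP(1)$. So the region $|w|>\rho$ contributes at most $e^{-C\rho}O_\PP(1)$, while on a ball $f$ is a uniform limit of Lipschitz functions.

Call a sequence of block sides $\ell=\ell_L$ \emph{admissible} if $\ell\to\infty$ and $\ell/L\to0$.

\begin{proposition}\label{prop:clt}
For every admissible sequence we have $\E|\Delta_L-\wt\Delta_L|^2\to0$, and the conditional laws satisfy
\[
\mathcal L(\wt\Delta_L\mid\F_U)\Rightarrow\Nn(0,J),\qquad
\mathcal L(\Delta_L\mid\F_{\Lambda_L})\Rightarrow\Nn(0,J).
\]
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:pyth}. By Lemma~\ref{lem:K} and \eqref{eq:crit} it remains to treat bounded Lipschitz $f$. Given $\F_U$, the vector $\wt\Delta_L$ is a sum of $k^d$ independent centered vectors. Its conditional covariance converges to $J$ in $L^1(\PP)$, because
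\[
\E\Vert n^{-1}V_U-(k\ell/L)^dJ\Vert\le\E\Vert\ell^{-d}V_{\Lambda_\ell}-J\Vert\to0 .
\]
The conditional Lindeberg sum at level $\varepsilon$ has expectation at most
\begin{equation}\label{eq:lind}
\E\big[|\Delta_\ell|^2\,\mathbf 1\{|\Delta_\ell|>\varepsilon(L/\ell)^{d/2}\}\big].
\end{equation}
Suppose that \eqref{eq:lind} tends to zero for each $\varepsilon>0$. The Lindeberg--Feller theorem, applied along almost surely convergent subsequences, then gives $\E[f(\wt\Delta_L)\mid\F_U]\to\int f\,\dd\Nn(0,J)$ in probability, hence in $L^1(\PP)$. Since $\F_{\Lambda_L}\subseteq\F_U$ and $\E|\Delta_L-\wt\Delta_L|\to0$, the same limit holds for $\E[f(\Delta_L)\mid\F_{\Lambda_L}]$.

For fixed $\ell$ the quantity \eqref{eq:lind} tends to zero. By a diagonal argument it does so, for all $\varepsilon$, along \emph{some} admissible sequence. This proves the claim on $\Delta_L$, which does not involve $\ell$. In particular $\Delta_L$ converges in law to $\Nn(0,J)$. Also $\E|\Delta_L|^2=\tr J_L\to\tr J$, so the family $(|\Delta_L|^2)_L$ is uniformly integrable. Therefore \eqref{eq:lind} tends to zero along \emph{every} admissible sequence.
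\end{proof}

\subsection{Gaussian limit of the posterior}
Let $\Vert\nu_1-\nu_2\Vert_{\rm tv}$ be the total mass of $|\nu_1-\nu_2|$, and set
\[
D_n(\nu_1,\nu_2):=\Vert\nu_1-\nu_2\Vert_{\rm tv}+\sqrt n\,W(\nu_1,\nu_2).
\]
By the Kantorovich--Rubinstein duality,
\begin{equation}\label{eq:Dn}
D_n(\nu_1,\nu_2)\le\int(1+\sqrt n\,|\theta-\theta_0|)\,|\nu_1-\nu_2|(\dd\theta).
\end{equation}
Put $\theta^*_L:=\theta_0+n^{-1/2}J^{-1}\Delta_L$. The following standard consequence of concavity will be applied to $Z$ and to its approximations.

\begin{lemma}\label{lem:conv}
Let $\wt Z=\wt Z_L\colon\Theta\to(0,\infty)$ be random log-convex functions, and let
\[
\Psi_L(h):=n^{-1/2}h\cdot T-\log\wt Z(\theta_0+n^{-1/2}h)+\log\wt Z(\theta_0).
\]
Suppose that for every $h\in\R^q$
\begin{equation}\label{eq:lan}
\Psi_L(h)=h\cdot\Delta_L-\tfrac12h^\top Jh+o_\PP(1).
\end{equation}
Then $D_n\big(\pi_{\wt Z},\Nn(\theta_L^*,(nJ)^{-1})\big)\to0$ in probability, and every maximizer of $\theta\mapsto e^{\theta\cdot T}/\wt Z(\theta)$ equals $\theta^*_L+o_\PP(n^{-1/2})$.
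\end{lemma}
\begin{proof}
The functions $h\cdot\Delta_L-\Psi_L(h)$ are convex. Hence \eqref{eq:lan} holds uniformly on compact sets, by the convexity lemma in \cite{Pollard}. Since $\Delta_L$ is tight and $J$ is positive definite, for each $\varepsilon>0$ there is $\rho$ such that, for large $L$ and with probability at least $1-\varepsilon$, we have $\Psi_L\le-\rho$ on the sphere $|h|=\rho$. On this event concavity and $\Psi_L(0)=0$ give
\begin{equation}\label{eq:tail}
\Psi_L(h)\le-|h|\qquad\text{whenever }|h|\ge\rho\text{ and }\theta_0+n^{-1/2}h\in\Theta.
\end{equation}
So maximizers exist and lie in the ball of radius $\rho$, and uniform convergence locates them as claimed.

In the coordinate $h$, the measure $\pi_{\wt Z}$ has the unnormalized density
\[
\kappa_L(h):=e^{\Psi_L(h)}\,m(\theta_0+n^{-1/2}h)/m(\theta_0),
\]
which we set to zero outside the rescaled $\Theta$. Choose $\delta>0$ with $m\le2m(\theta_0)$ on the $\delta$-ball around $\theta_0$. Under \eqref{eq:tail} we have $\kappa_L(h)\le2e^{-|h|}$ for $\rho\le|h|\le\delta\sqrt n$, and
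\[
\int_{|h|>\delta\sqrt n}(1+|h|)\,\kappa_L(h)\,\dd h\le\frac{n^{q/2}}{m(\theta_0)}\sup_{t\ge\delta\sqrt n}(1+t)e^{-t}\to0 .
\]
Together with the uniform convergence on compact sets, this shows that
\[
\int(1+|h|)\,\big|\kappa_L(h)-e^{h\cdot\Delta_L-h^\top Jh/2}\big|\,\dd h\to0\quad\text{in probability}.
\]
The Gaussian function here has integral bounded away from zero, and its integral against $1+|h|$ is $O_\PP(1)$. Normalizing both functions and using \eqref{eq:Dn} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:bvm}
Suppose that Assumption~\ref{ass} holds, that $\theta_0$ is regular and that $\PP$ is an ergodic Gibbs measure for $\theta_0$. Then $\Delta_L\to\Nn(0,J)$ in law, and the exact likelihood, $\wt Z=Z$, has the expansion \eqref{eq:lan}. The maximum likelihood estimator $\widehat\theta_L$ satisfies
\[
\sqrt n\,(\widehat\theta_L-\theta_0)\to\Nn(0,J^{-1})\quad\text{in law},
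\]
and $D_n\big(\pi_Z,\Nn(\widehat\theta_L,(nJ)^{-1})\big)\to0$ in probability.
\end{theorem}
\begin{proof}
By \eqref{eq:K} we have $\Psi_L(h)=h\cdot\Delta_L-K_{\Lambda_L}(h/\sqrt n)$. Proposition~\ref{prop:clt} with $f(w)=e^{h\cdot w}$ gives $K_{\Lambda_L}(h/\sqrt n)\to h^\top Jh/2$ in probability. Now apply Lemma~\ref{lem:conv}. Moving the mean of the Gaussian measure by $o_\PP(n^{-1/2})$ changes it by $o_\PP(1)$ in $D_n$.
\end{proof}

\begin{remark}\label{rem:sharp}
Regularity cannot be dropped. Let $d=2$, let $\varphi$ be bounded, and suppose that there are no covariates. If $p$ is not differentiable at $\theta_0$, there are a vector $v$ and $c>0$ with $p(\theta_0+tv)+p(\theta_0-tv)-2p(\theta_0)\ge ct$ for small $t>0$. By Example~\ref{ex:bdd} we have $|\log Z-np|\le CL$ near $\theta_0$. Since $\sqrt n=L$, for fixed $t>4C/c$ it follows that
\[
\Psi_L(tv)+\Psi_L(-tv)\le-(ct-4C)L\to-\infty .
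\]
Thus no expansion of the form \eqref{eq:lan} holds at a first-order transition in the plane. An instance is the low-temperature Ising model with an unknown external field whose true value is zero.
\end{remark}

\subsection{Freezing the corridors}
We now integrate only over the spins in the blocks and keep all other spins at their observed values. This gives
\begin{equation}\label{eq:Zblock}
\wt Z(\theta):=\int_{E^U}e^{\theta\cdot T(X^y)}\lambda^{\otimes U}(\dd y)
=e^{\theta\cdot(T-T_U)}\prod_{a\in A}Z_{\Lambda_\ell+a}(\theta).
\end{equation}

\begin{theorem}\label{thm:block}
Under the assumptions of Theorem~\ref{thm:bvm}, let $\ell\to\infty$ with $\ell/L\to0$, and let $\wt Z$ be given by \eqref{eq:Zblock}. Then $D_n(\pi_Z,\pi_{\wt Z})\to0$ in probability. Every maximizer $\wt\theta_L$ of $e^{\theta\cdot T}/\wt Z(\theta)$ satisfies $\sqrt n\,(\wt\theta_L-\widehat\theta_L)\to0$ in probability.
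\end{theorem}
\begin{proof}
The function $\wt Z$ is log-convex, and $\Psi_L(h)=h\cdot\wt\Delta_L-K_U(h/\sqrt n)$ by \eqref{eq:K}. Proposition~\ref{prop:clt} gives $\wt\Delta_L=\Delta_L+o_\PP(1)$ and $K_U(h/\sqrt n)=h^\top Jh/2+o_\PP(1)$. Hence Lemma~\ref{lem:conv} applies to both $Z$ and $\wt Z$, with the same $\theta_L^*$ and the same $J$.
\end{proof}

\begin{remark}
For finite $E$, one evaluation of \eqref{eq:Zblock} takes $O(n|E|^{\ell^d})$ arithmetic operations and evaluations of $\varphi$ and $\exp$. As $\ell$ may grow arbitrarily slowly, this is $O(nc_n)$ for any prescribed $c_n\to\infty$. No simulation is involved, and neither $p$ nor $J$ nor the phase of the data has to be known.
\end{remark}

\begin{remark}
In a model without covariates, every shift-invariant Gibbs measure is a mixture of ergodic ones \cite[Chapter~14]{Georgii}. The conclusions of Theorem~\ref{thm:block} do not involve $J$. By dominated convergence they therefore hold for every shift-invariant Gibbs measure for a regular $\theta_0$.
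\end{remark}

\section{Monte Carlo recovery}\label{sec:mc}
In this section $\varphi$ is bounded. One step of the Gibbs sampler at $\theta$ picks $i\in\Lambda_L$ uniformly and redraws the spin at $i$ from $\gamma_{\{i\},\theta}$. A \emph{sweep} consists of $|\Lambda_L|\le n$ steps. Boundary spins and covariates never change. Probabilities now also refer to the randomness of the sampler.

\subsection{The Gibbs sampler started at the data}
After a few sweeps the chain may be far from having forgotten its starting point. We show that the sufficient statistic has forgotten it nevertheless.

\begin{proposition}\label{prop:dyn}
Let $b_L\to b$ in $\R^q$ and $N=N_L\to\infty$ be deterministic. Let $Y_t$ be the state after $t$ sweeps at $\theta_L:=\theta_0+n^{-1/2}b_L$, started at $Y_0=X$. Then:
\begin{enumerate}[(i)]
\item $\E[f(\Delta_L(Y_N))\mid X]\to\int f\,\dd\Nn(Jb,J)$ in probability for every bounded Lipschitz $f$;
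\item $\frac1N\sum_{t=1}^N\delta_{\Delta_L(Y_t)}\Rightarrow\Nn(Jb,J)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Change of measure.} Let $\nu:=\gamma_{\Lambda_L,\theta_L}(\cdot\mid X)$ and $\nu_0:=\gamma_{\Lambda_L,\theta_0}(\cdot\mid X)$, and abbreviate $K(h):=K_{\Lambda_L}(h/\sqrt n)$. Then $\dd\nu/\dd\nu_0=\exp(b_L\cdot\Delta_L-K(b_L))$, so that
\[
\int\Big(\frac{\dd\nu}{\dd\nu_0}\Big)^2\dd\nu_0\le e^{K(2b_L)},\qquad
\int\Big(\frac{\dd\nu_0}{\dd\nu}\Big)^2\dd\nu=e^{K(b_L)+K(-b_L)}.
\]
Both are $O_\PP(1)$ by Lemma~\ref{lem:K}. Recall that $\nu_0$ is the conditional law of $X$ given $\F_{\Lambda_L}$. For measurable $a_L\colon\Omega\to[0,1]$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:contig}
a_L(X)\to0\text{ in probability}\quad\Longleftrightarrow\quad\int a_L\,\dd\nu\to0\text{ in probability}.
\end{equation}

\emph{A Poincar\'e inequality inside the blocks.} Norms and inner products below are those of $L^2(\nu)$. Let $P_i$ and $\Pi$ be the orthogonal projections given by integration against $\gamma_{\{i\},\theta_L}$ and $\gamma_{U,\theta_L}$. With $C_\ell:=\exp(2\ell^d\sup|\varphi|\,\sup_L|\theta_L|)$ we claim that for bounded $G$
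\begin{equation}\label{eq:poinc}
\Vert G-\Pi G\Vert^2\le C_\ell\sum_{i\in\Lambda_L}\Vert G-P_iG\Vert^2 .
\end{equation}
Given the spins outside $U$, the blocks are independent. By the Efron--Stein inequality it suffices to treat one block $B$, with everything outside it fixed. Its law has a density $\varrho$ with respect to $\lambda^{\otimes B}$, and $\sup\varrho/\inf\varrho\le C_\ell$. The variance of $G$ under this law is at most $\sup\varrho$ times its variance under $\lambda^{\otimes B}$. Since $P_iG$ does not depend on the spin at $i$, Efron--Stein bounds the latter variance by
\[
\sum_{i\in B}\int(G-P_iG)^2\,\dd\lambda^{\otimes B}\le\frac1{\inf\varrho}\sum_{i\in B}\int(G-P_iG)^2\varrho\,\dd\lambda^{\otimes B}.
\]
This proves \eqref{eq:poinc}. We now fix an admissible sequence $\ell$ that grows so slowly that $C_\ell/N\to0$. It is used only in the analysis.

\emph{Decay of correlations.} Let $f$ be Lipschitz with $|f|\le1/2$, and put $g:=f(\Delta_L)-\int f\,\dd\Nn(Jb,J)$, so that $|g|\le1$. The difference $R_L:=\Delta_L-\wt\Delta_L$ is $\F_U$-measurable. With $Q_L:=\mathcal L(\wt\Delta_L\mid\F_U)$ we thus have
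\[
(\Pi g)(X)=\frac{\int f(w+R_L)\,e^{b_L\cdot w}\,Q_L(\dd w)}{\int e^{b_L\cdot w}\,Q_L(\dd w)}-\int f\,\dd\Nn(Jb,J).
\]
Replacing $R_L$ by $0$ and $b_L$ by $b$ changes the integrands by at most $C(|R_L|+|b_L-b|)e^{C|w|}$. Tilting $\Nn(0,J)$ by $e^{b\cdot w}$ gives $\Nn(Jb,J)$. So Proposition~\ref{prop:clt} yields $(\Pi g)(X)\to0$, and \eqref{eq:contig} yields $\Vert\Pi g\Vert\to0$, both in probability.

Let $s:=|\Lambda_L|$ and $\bar P:=s^{-1}\sum_iP_i$. This operator is self-adjoint with spectrum in $[0,1]$, and a sweep is $P:=\bar P^s$. Since $(1-z)z^j\le1/j$ on $[0,1]$, we have for $t\ge1$
\[
\sum_i\Vert(I-P_i)P^tg\Vert^2=s\,\langle g,(I-\bar P)\bar P^{2ts}g\rangle\le\frac1{2t}.
\]
With \eqref{eq:poinc} it follows that
\begin{equation}\label{eq:decay}
0\le\langle g,P^tg\rangle=\langle\Pi g,P^tg\rangle+\langle g,(I-\Pi)P^tg\rangle\le\Vert\Pi g\Vert+\sqrt{C_\ell/t}.
\end{equation}

\emph{Conclusion.} By \eqref{eq:decay}, $\Vert P^Ng\Vert^2=\langle g,P^{2N}g\rangle\to0$ in probability. Then \eqref{eq:contig} gives $(P^Ng)(X)\to0$, which is (i).

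If the chain is started from $\nu$, then by \eqref{eq:decay} the mean square of $N^{-1}\sum_{t=1}^Ng(Y_t)$ is at most
\[
\frac1N+\frac2N\sum_{t=1}^{N-1}\langle g,P^tg\rangle\le\frac1N+2\Vert\Pi g\Vert+4\sqrt{C_\ell/N}.
\]
Apply \eqref{eq:contig} to this mean square as a function of the starting point. This gives the first condition in \eqref{eq:crit}. For the second, fix $h$ and any sequence $c_L\to\infty$. Started from $\nu$, the average $N^{-1}\sum_te^{h\cdot\Delta_L(Y_t)}$ has mean at most $e^{K(b_L+h)}=O_\PP(1)$. It therefore exceeds $c_L$ with probability $o_\PP(1)$. By \eqref{eq:contig} the same is true for the chain started at $X$. As $(c_L)$ was arbitrary, the average is $O_\PP(1)$, and (ii) follows.
\end{proof}

\subsection{Importance sampling}
A \emph{pilot estimate} is a function $\check\theta_L$ of the data, with values in $\Theta\cap n^{-1/2}\mathbb Z^q$, such that $\sqrt n(\check\theta_L-\theta_0)=O_\PP(1)$. Rounding the block estimator of Theorem~\ref{thm:block} always gives one. The restriction to a grid is Le Cam's discretization device, see \cite[Section~5.7]{vdV}. Run $N$ sweeps at $\check\theta_L$ from $Y_0=X$, and set
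\begin{equation}\label{eq:Zmc}
\wt Z_N(\theta):=\frac1N\sum_{t=1}^N\exp\big((\theta-\check\theta_L)\cdot T(Y_t)\big).
\end{equation}
This is the importance sampler of \cite[Section~3.2]{HRS} with a single reference parameter, except that one short Markov chain replaces the independent exact samples.

\begin{theorem}\label{thm:mc}
Under the assumptions of Theorem~\ref{thm:bvm}, let $\varphi$ be bounded and let $\check\theta_L$ be a pilot estimate. Then for every deterministic sequence $N=N_L\to\infty$,
\[
D_n(\pi_Z,\pi_{\wt Z_N})\to0\quad\text{in probability}.
\]
\end{theorem}
\begin{proof}
The function $\wt Z_N$ is log-convex. By Lemma~\ref{lem:conv} and Theorem~\ref{thm:bvm} it suffices to verify \eqref{eq:lan} for each fixed $h$.

First replace the pilot by a deterministic $\theta_0+n^{-1/2}b_L$ with $b_L\to b$, and let $Q_L$ be the empirical measure in Proposition~\ref{prop:dyn}(ii). The centering $\E[T\mid\F_{\Lambda_L}]$ is the same for $X$ and all $Y_t$. Therefore
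\[
\Psi_L(h)=h\cdot\Delta_L(X)-\log\int e^{(h-b_L)\cdot w}Q_L(\dd w)+\log\int e^{-b_L\cdot w}Q_L(\dd w).
\]
Since $Q_L\Rightarrow\Nn(Jb,J)$, the two logarithms converge in probability to $(h^\top Jh-b^\top Jb)/2$ and $-b^\top Jb/2$. This is \eqref{eq:lan}. By passing to subsequences, the probability that the remainder in \eqref{eq:lan} exceeds a given $\varepsilon$ in modulus tends to zero uniformly over deterministic $|b_L|\le\rho$, for each $\rho$.

On the event $\sqrt n\,|\check\theta_L-\theta_0|\le\rho$ the pilot takes one of at most $(2\rho+1)^q$ deterministic values. A union bound over these values, followed by $\rho\to\infty$, proves \eqref{eq:lan} for the pilot.
\end{proof}

\subsection{Double Metropolis--Hastings}
The algorithm of \cite{Liang} replaces the exact auxiliary draw of the exchange algorithm by a short run started at the data. We consider the following version. Start at a pilot estimate $\vartheta_0:=\check\theta_L$. From $\vartheta$, propose $\vartheta'=\vartheta+n^{-1/2}\xi$ with $\xi\sim\Nn(0,I)$, and reject if $\vartheta'\notin\Theta$. Otherwise obtain $Y$ by $N$ fresh sweeps at $\vartheta'$ from $X$, and accept with probability
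\[
\min\Big\{1,\ \frac{m(\vartheta')}{m(\vartheta)}\exp\big((\vartheta'-\vartheta)\cdot(T(X)-T(Y))\big)\Big\}.
\]
Let $\vartheta_s$ be the state after $s$ such steps.

\begin{theorem}\label{thm:dmh}
Under the assumptions of Theorem~\ref{thm:mc}, for every deterministic sequence $N=N_L\to\infty$,
\[
\lim_{s\to\infty}\ \limsup_{L\to\infty}\ \E\,\Vert\mathcal L(\vartheta_s\mid X)-\pi_Z\Vert_{\rm tv}=0 .
\]
\end{theorem}
\begin{proof}
Use the coordinate $h=\sqrt n(\vartheta-\theta_0)$. Let $\alpha_L(h,h')$ be the acceptance probability given $X$, averaged over $Y$. We compare it with
\[
\alpha(h,h'):=\int\min\{1,e^{(h'-h)\cdot(\Delta_L(X)-w)}\}\,\Nn(Jh',J)(\dd w).
\]
Let $\beta_L(h')$ be the bounded Lipschitz distance between $\mathcal L(\Delta_L(Y)\mid X)$ and $\Nn(Jh',J)$. By Proposition~\ref{prop:dyn}(i) it tends to zero in probability for each $h'$. The integrand in $\alpha$ is bounded by one and $|h'-h|$-Lipschitz in $w$. Hence, uniformly in $|h|,|h'|\le\rho$,
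\[
|\alpha_L(h,h')-\alpha(h,h')|\le(1+2\rho)\beta_L(h')+o(1),
\]
where the last term accounts for the prior.

Run the chains with acceptance probabilities $\alpha_L$ and $\alpha$ from the same $h_0$, with the same increments $\xi_j$ and the same uniform variables. Given $X$, they separate within $s$ steps with probability at most
\[
\PP\Big(|h_0|+\sum_{j\le s}|\xi_j|>\rho\ \Big|\ X\Big)+s\int_{|h'|\le\rho}\big((1+2\rho)\beta_L(h')+o(1)\big)\,\dd h' .
\]
The expectation of this bound vanishes when first $L\to\infty$ and then $\rho\to\infty$. So it suffices to study the chain with acceptance probability $\alpha$.

In the coordinate $z=h-J^{-1}\Delta_L(X)$ this chain has a kernel $H$ that depends on neither $L$ nor $X$. Its acceptance probability is continuous and positive, and multiplying it by $e^{-z^\top Jz/2}$ gives
\[
e^{-(z^\top Jz+z'^\top Jz')/2}\int\min\{e^{z\cdot w},e^{z'\cdot w}\}\,\Nn(0,J)(\dd w),
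\]
which is symmetric in $z$ and $z'$. Thus $H$ is reversible for $\Nn(0,J^{-1})$, irreducible and aperiodic. It follows that $e_s(z):=\Vert H^s(z,\cdot)-\Nn(0,J^{-1})\Vert_{\rm tv}$ decreases to zero for almost every $z$ \cite[Theorem~1]{Tierney}. Let $a(z)>0$ be the probability of a move from $z$, which is continuous in $z$, and let $\phi$ be the standard Gaussian density. Conditioning on the first move gives
\[
e_{s+t}(z)\le2(1-a(z))^t+\frac1{a(z)}\int e_s(z')\,\phi(z'-z)\,\dd z' .
\]
Hence $e_s\to0$ uniformly on compact sets. The starting point is $O_\PP(1)$ in the coordinate $z$. In the same coordinate $\pi_Z$ converges to $\Nn(0,J^{-1})$ in total variation, by Lemma~\ref{lem:conv} and Theorem~\ref{thm:bvm}. The assertion follows.
\end{proof}

\section{Conclusion}
For ergodic finite-range Gibbs fields satisfying Assumption~\ref{ass}, finite specific heat is enough for the classical asymptotic theory of the likelihood conditioned on the boundary. It also allows the posterior to be recovered from local computations. Since the condition holds at almost every parameter, the sampling assumption in \cite{HRS} can be dropped for these models in the large-volume limit, outside a null set.

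Several questions remain. Our statements carry no rate: by \eqref{eq:pyth} the error of the block score is governed by $J-J_\ell$, and the argument does not say how fast this tends to zero. Lemma~\ref{lem:K} gives $J\preceq\nabla^2p(\theta_0)$ wherever $p$ is twice differentiable, and we do not claim equality. Finally, the proofs use both shift invariance and the conditioning on the observed boundary. They do not cover data generated with free or periodic boundary conditions.

\end{document}
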